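\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\argmin}{\mathop{\mathrm{arg\,min}{}}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ev}{\mathcal{E}}

\title{Online Classification Using Dual Averaging:\\
A Converse to the Regret Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mistake bounds for the perceptron, Winnow and the voted RDA method follow from
a regret bound applied to the misclassified examples. We prove a converse.
Consider any linear classifier that depends on its past mistakes only through a
few weighted sums and a few extra bits, by an arbitrary map. In every normed
space of at least polylogarithmic dimension, the best mistake bound of such
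methods at margin~$\gamma$ equals the number of rounds needed to bring the
minimax average regret below~$\gamma$, up to polylogarithmic factors and a
constant factor in~$\gamma$. Thus no regularizer, surrogate loss or momentum
scheme improves substantially on what regret analysis can certify. In Euclidean
space these methods make $\Omega(1/\gamma^2)$ mistakes already in dimension
$O(\log^2(1/\gamma))$, where unrestricted methods make $O(\log^3(1/\gamma))$.
\end{abstract}

\section{Introduction}

Many classifiers are trained on streams that are too long to store. A parse
reranker, for instance, may have a million features and receive its training
sentences one at a time. A popular design keeps a running sum of the examples
that were misclassified, and computes the predictor from this sum.

Methods of this design differ in how they turn the sum into a predictor. The
perceptron \cite{Nov62} uses the sum itself, and Winnow \cite{Lit88}
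exponentiates it. Grove et al.\ \cite{GLS01} studied general link functions.
Nesterov's dual averaging \cite{Nes09} and Xiao's regularized dual averaging
(RDA) \cite{Xia10} solve a regularized optimization problem. Xu et al.\
\cite{XGXR13} introduced the \emph{voted RDA} method, which runs RDA on the
mistakes alone, and studied how the regularizer affects the number of mistakes.
Their bound involves a \emph{relative strength of regularization}, which
depends on the iterates and can make the bound smaller or larger. This leaves
open how much the best regularizer can achieve.

The standard analysis of all these methods goes through \emph{regret}
\cite{SS12}. On data with margin~$\gamma$, each mistake adds at least~$\gamma$
to the regret for the linear loss. So the mistakes must stop once the average
regret falls below~$\gamma$. Srebro et al.\ \cite{SST11} showed that a suitable
regularizer gives nearly optimal regret in general geometries. However, lower
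bounds on regret use random labels, and they need not say anything about
separable data. In dimension~$n$, cutting-plane methods make only
$O(n\log(1/\gamma))$ mistakes, while an average regret of~$\gamma$ always takes
$\Omega(1/\gamma^2)$ rounds. A cleverly chosen regularizer might conceivably
close part of this exponential gap.

In this paper, we show that it cannot. Let $T(\gamma)$ be the number of rounds
after which the minimax average regret is of order~$\gamma$, and let
$M^*(\gamma)$ be the best mistake bound of a dual averaging method. For every
norm, in at least polylogarithmic dimension, we prove
\[
\frac{T(121\gamma)}{\mathrm{polylog}} ~\leq~ M^*(\gamma) ~\leq~ T(\gamma/3).
\]
The logarithms are those of $M^*(\gamma)$ and $1/\gamma$, with no further
dependence on the dimension or the norm. The upper bound is essentially known,
and our contribution is the lower bound. It allows an \emph{arbitrary} map from
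the sum to the predictor, so the regularizer may be nonconvex and may change at
every step. It also allows several sums, adaptive weights of bounded precision,
randomization and some extra memory.

Earlier lower bounds are of three kinds. Kivinen et al.\ \cite{KWA97} and
Warmuth and Vishwanathan \cite{WV05} treat predictors in the span of the
examples, a restriction that a nonlinear link escapes. Shattered trees
\cite{Lit88,RST15} give bounds for all algorithms, which therefore cannot
exceed $O(n\log(1/\gamma))$. The closest work is that of Blanchard
\cite{Bla24}, following Marsden et al.\ \cite{MSSV22}. For Euclidean
feasibility problems, he obtains an exponent of $1/\gamma$ approaching~$2$ for
all algorithms with nearly linear memory. His algorithms may use their bits in
any way, so our results do not subsume his. For methods based on sums, we
obtain the exact order $1/\gamma^2$ in the Euclidean case, and we identify the
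optimal bound in every other geometry.

Our analysis hides the separator from the sum, although the individual examples
reveal it. Each example is a small signal plus Gaussian noise that is
orthogonal to both the separator and the current predictor. Sums of such
examples are nearly as uninformative as if the noise had not been projected. To
show this, we spread each missing component of the noise over the later rounds.
This device comes from the entropic central limit theorem of Eldan et al.\
\cite{EMZ20}, and we extend it to adaptive weights and degenerate noise. We then
show that large regret forces many low-dimensional copies of this construction
to exist, and we play them one after another.

\section{Online classification with a margin}
\label{sec:setting}

Let $K,U\subset\R^n$ be compact convex sets, symmetric about the origin, and
scaled so that
\[
\max_{u\in U,\,z\in K} u^Tz=1 .
\]
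The feature vectors lie in~$K$ and the separators lie in~$U$. The main case is
that of the unit balls of a norm and its dual.

We represent an example $(x,y)\in K\times\{+1,-1\}$ by $z=yx\in K$. A
predictor~$w\in\R^n$ makes a \emph{mistake} on~$z$ if $w^Tz\leq0$. (For either
value of $\sign(0)$, one of the examples $(z,+1)$ and $(-z,-1)$ is then
misclassified.) A sequence has \emph{margin}~$\gamma$ if some $u\in U$
satisfies $u^Tz_t\geq\gamma$ for all~$t$. A method has \emph{mistake bound}~$M$
at margin~$\gamma$ if it makes at most~$M$ mistakes in expectation against every
adversary that sees the current predictor and produces such a sequence. We
take~$M$ to be a positive integer.

To measure regret, let $\|s\|=\max_{u\in U}u^Ts$ and
\[
R_T=\sup\,\Expect\,\Bigl\|\sum_{t=1}^T\epsilon_tz_t\Bigr\| .
\]
Here the $\epsilon_t$ are independent uniform signs, and the supremum is over
all $z_t\in K$ that depend on $\epsilon_1,\ldots,\epsilon_{t-1}$. The minimax
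regret of online linear optimization over~$U$, with loss vectors in~$K$, lies
between $R_T$ and $2R_T$ \cite{RST15}. We define the \emph{regret threshold}
\[
T(\gamma)=\min\{T\geq1:\ R_T\leq\gamma T\}.
\]
It is finite, since $R_T/\sqrt T$ is bounded in finite dimension. Throughout
the paper, $C$, $C_0$ and the constants in $O(\cdot)$ are absolute.

\section{Dual averaging methods}
\label{sec:methods}

Let $z_1,z_2,\ldots$ be the examples on which mistakes occur, and let $w_k$ be
the predictor in use after $k-1$ mistakes. With the hinge loss, the voted RDA
method \cite{XGXR13} is trained by the rule
\begin{equation}\label{eqn:rda}
w_{k+1}=\argmin_w\Bigl\{-w^T\sum_{t\leq k}z_t+k\Psi(w)+\beta_kh(w)\Bigr\}.
\end{equation}

We consider a much larger family. A \emph{dual averaging method of size}
$(p,\Lambda,B)$, for integers $p,\Lambda\geq1$ and $B\geq0$, is any rule of the
form
\begin{equation}\label{eqn:family}
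w_k=F_k(m_k,S_k),\qquad S_k=\sum_{t<k}z_t\,a_{k,t}^T\in\R^{n\times p},
\end{equation}
with the following ingredients.
\begin{itemize}
\item The word $m_k\in\{0,1\}^B$ is any function of $z_1,\ldots,z_{k-1}$.
\item The vector of integer weights $a_{k,t}\in\{-\Lambda,\ldots,\Lambda\}^p$
is any function of $k$, $t$, $m_k$, the earlier examples $z_1,\ldots,z_{t-1}$,
and the score $w_t^Tz_t$.
\item The map $F_k$ is arbitrary, and it reads the $p$ columns of $S_k$
exactly.
\end{itemize}
All functions are Borel and defined for arbitrary examples in $\R^n$. They may
also depend on a random seed.

The rule~(\ref{eqn:rda}) has size $(1,1,0)$ for every $\Psi$, $h$
and~$\beta_k$, as do the perceptron and its variants with other link functions.
A general surrogate loss $\ell(w^Tz)$ gives the weights $-\ell'(w_t^Tz_t)$.
When these are stored as $b$-bit fixed-point numbers, we may take
$\Lambda=2^b$. Since the weights may depend on~$k$, the family includes
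momentum and forgetting, with coefficients rounded in the same way. The
word~$m_k$ can hold a tuned learning rate, the time of the last restart, or the
indices of a few stored examples. Every example in our lower bounds is a
mistake, so they also apply to methods that update on correct predictions, such
as the original RDA method.

Some bound on the weights is necessary. Otherwise the two columns $z_{k-1}$ and
$az_{k-1}$ would reveal an arbitrary integer~$a$, which could encode all the
earlier examples to any accuracy.

\section{Upper bound on the number of mistakes}
\label{sec:upper}

We first show that one fixed convex regularizer attains the regret threshold.
The construction follows Pisier \cite{Pis75} and Srebro et al.\ \cite{SST11}.
Let $T=T(\gamma)$ and
\[
\Phi(s)=\sup\,\Expect\Bigl[\Bigl\|s+\sum_{t=1}^{\tau}\epsilon_tz_t\Bigr\|
-\gamma\tau\Bigr],
\]
where the supremum is over the sequences in the definition of $R_T$ and over
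bounded stopping times $\tau\geq0$. The function $\Phi$ is convex. Cutting time
into intervals of length~$T$, with $z_t=0$ after~$\tau$, shows that
\[
\Expect\Bigl\|\sum_{t\leq\tau}\epsilon_tz_t\Bigr\|
\leq R_T\,\Expect\lceil\tau/T\rceil\leq\gamma\,\Expect\tau+\gamma T .
\]
Hence $\|s\|\leq\Phi(s)\leq\|s\|+\gamma T$. Inserting one step at the beginning
gives
\[
\Phi(s+z)+\Phi(s-z)\leq2\Phi(s)+2\gamma\qquad\mbox{for all }z\in K.
\]

Now use~(\ref{eqn:rda}) with $\Psi=0$, $\beta_k=1$, and $h$ the convex
conjugate of~$\Phi$. If $s$ is the sum of the past mistakes, the predictor $w$
is a subgradient of $\Phi$ at~$s$. At a mistake we have
$\Phi(s-z)\geq\Phi(s)-w^Tz\geq\Phi(s)$, and so
$\Phi(s+z)\leq\Phi(s)+2\gamma$. After $M$ mistakes, every $u\in U$ therefore
satisfies
\[
\sum_{k=1}^Mu^Tz_k\leq\Phi\Bigl(\sum_{k=1}^Mz_k\Bigr)\leq\gamma T+2\gamma M .
\]
Rearranging gives the following bound.

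\begin{theorem}\label{thm:upper}
For every $(K,U)$ and $\gamma>0$ there is a convex function $h$ such that the
method~(\ref{eqn:rda}), with $\Psi=0$ and $\beta_k=1$, satisfies
\[
M\leq T(\gamma)+3\sum_{k=1}^M\max\Bigl\{0,\,1-\frac{u^Tz_k}{3\gamma}\Bigr\}
\]
on every sequence in $K$ and for every $u\in U$. In particular, it has mistake
bound $T(\gamma)$ at margin~$3\gamma$.
\end{theorem}

\section{Lower bound on the number of mistakes}
\label{sec:lower}

\subsection{Analysis for the Euclidean case}

Both of our lower bounds rely on the following lemma.

\begin{lemma}\label{lem:hide}
There is a constant $C_0\geq144$ with the following property. Let $\gamma>0$
and $0<\rho\leq1$, and let the positive integers $N,D$ and the number $L$
satisfy
\[
N\leq\frac{\rho^2}{C_0\gamma^2},\qquad
L\geq\ln\frac{2N\Lambda}{\gamma},\qquad
D\geq C_0(B+p^3L^2).
\]
Let $\theta$ be a random vector in the Euclidean unit ball of $\R^D$. Suppose
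that, for every line through the origin, the distance from $\theta$ to the line
is less than $\rho$ with probability at most $e^{-D/4}$. Then, against any
method of size $(p,\Lambda,B)$ on $\R^D$, an adversary who draws $\theta$ can
produce, with probability at least $1/2$, $N$ consecutive mistakes with
$\|z_t\|_2\leq1$ and $\theta^Tz_t\geq\gamma$.
\end{lemma}

We prove the lemma in five steps, conditionally on the seed of the method.

\medskip\noindent\emph{The adversary.}
Let $\sigma^2=1/(16D)$ and $\mu=2\gamma/\rho\leq1/6$. At step~$t$, let
$e_t=w_t/\|w_t\|_2$, or a fixed unit vector if $w_t=0$. Choose a unit vector
$f_t$ orthogonal to $e_t$ such that $\theta$ lies in the plane spanned by $e_t$
and $f_t$, with $\theta^Tf_t\geq0$. Let $\Pi_t$ be the orthogonal projection
onto this plane. The adversary independently draws
$\xi_t\sim\mathcal N(0,\sigma^2I)$ and a uniform point $(\zeta_t,\zeta_t')$ of
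$[0,\gamma]\times[\mu,2\mu]$, and presents
\[
z_t=d_t+(I-\Pi_t)\xi_t,\qquad d_t=-\zeta_te_t+\zeta_t'f_t .
\]
The score $w_t^Tz_t=-\|w_t\|_2\zeta_t$ is nonpositive, and it does not depend
on~$\xi_t$. Also $\|d_t\|_2\leq3\mu\leq1/2$. By Gaussian concentration, all $N$
examples lie in the unit ball except with probability $Ne^{-D/2}\leq1/4$.

Call step $t$ \emph{bad} if $\theta^Tf_t<\rho$, that is, if $\theta$ is at
distance less than $\rho$ from the line $\R e_t$. At any other step,
$\theta^Tz_t\geq-\gamma+\mu\rho=\gamma$. It remains to show that a bad step
occurs with probability at most $1/4$. For this purpose we let the process run
for all $N$ steps, whether or not its examples are valid.

Fix $\theta$, a time $k\leq N$, a word $m$, and a positive semidefinite
$p\times p$ integer matrix $G$ whose entries are at most $N\Lambda^2$ in
absolute value. For $t<k$, let $a_t$ be the weight $a_{k,t}$ evaluated with $m$
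in place of~$m_k$. It is determined by the past and by~$\zeta_t$, and hence
before $\xi_t$ is drawn. Put
\[
S=\sum_{t<k}z_ta_t^T,\qquad G_t=G-\sum_{r\leq t}a_ra_r^T,\qquad
\Ev=\{G_{k-1}=0\}.
\]
Let $\nu_G$ be the law of a $D\times p$ matrix with independent
$\mathcal N(0,\sigma^2G)$ rows. It does not depend on~$\theta$. The next three
steps show that, for every Borel set~$A$ and $0<\eta<1$,
\begin{equation}\label{eqn:claim}
\Pr(\Ev,\ S\in A)\leq2\eta+\eta^{-25}
\exp\bigl(45p^3L^2+1152D/C_0\bigr)\,\nu_G(A).
\end{equation}
In these steps all sums run over times before~$k$.

\medskip\noindent\emph{Restoring the missing noise.}
Call step $t$ \emph{regular} if $a_ta_t^T\preceq G_t$, and \emph{exceptional}
otherwise. At a regular step, $a_t$ lies in the range of $G_t$ and
$\lambda_t=a_t^TG_t^+a_t\leq1$, where $G_t^+$ is the pseudoinverse. Define
\[
c_t=\left\{\begin{array}{ll}-\Pi_t\xi_t&\mbox{if $t$ is regular,}\\
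0&\mbox{otherwise,}\end{array}\right.
\qquad
h_t=\sum_{r<t}(a_r^TG_r^+a_t)\,c_r .
\]
The vector $h_t$ is also determined before $\xi_t$ is drawn. On $\Ev$ we have
$G_r=\sum_{t>r}a_ta_t^T$. Exchanging the order of summation, and using
$G_rG_r^+a_r=a_r$ for regular~$r$, we obtain two identities on~$\Ev$:
\begin{align}
\sum_th_ta_t^T&=\sum_tc_ta_t^T,\label{eqn:move}\\
\sum_t\|h_t\|_2^2&=\sum_{t~\mathrm{regular}}
\bigl(2c_t^Th_t+\lambda_t\|c_t\|_2^2\bigr).\label{eqn:energy}
\end{align}
For the second one, note that for regular $r\leq t$ the ordered pair $(r,t)$
contributes $c_r^Tc_t$ to the left side with coefficient
$a_r^TG_r^+G_tG_t^+a_t=a_r^TG_r^+a_t$.

Let $\xi_t'=\xi_t$ at regular steps and $\xi_t'=(I-\Pi_t)\xi_t$ at exceptional
steps. With $v_t=d_t+h_t$, define the modified examples
\[
\tilde z_t=z_t-c_t+h_t=\xi_t'+v_t .
\]
By~(\ref{eqn:move}), $S=\sum_t\tilde z_ta_t^T$ on~$\Ev$. So the sums are
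unchanged, but every regular example now carries its full Gaussian noise.

\medskip\noindent\emph{The cost of the modification.}
We first show that, on $\Ev$,
\begin{equation}\label{eqn:count}
\#\{\mbox{exceptional steps}\}+\sum_{t~\mathrm{regular}}\lambda_t\leq4p^2L .
\end{equation}
We use the determinant argument familiar from second-order methods
\cite{CCG05}. The rank of $G_t$ changes at most $p$ times. At any other step,
$a_t$ is in the range of $G_t$, and the product of the nonzero eigenvalues of
$G_{t-1}$ is $1+\lambda_t$ times that of~$G_t$, where again
$\lambda_t=a_t^TG_t^+a_t$. Such a step contributes
$\min\{1,\lambda_t\}\leq\log_2(1+\lambda_t)$ to~(\ref{eqn:count}). The product
of the nonzero eigenvalues is at least~$1$, because up to sign it is a nonzero
coefficient of an integer polynomial. It is at most
$\det(I+G_t)\leq(1+N\Lambda^2)^p$ by Hadamard's inequality. Telescoping
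separately for each positive rank bounds the left side of~(\ref{eqn:count}) by
$p+p^2\log_2(1+N\Lambda^2)\leq4p^2L$.

At a regular step, given everything drawn before $\xi_t$, the vector $c_t$ is
an isotropic Gaussian in a plane. Therefore, conditionally,
\begin{align*}
\Expect\exp\frac{2c_t^Th_t+\lambda_t\|c_t\|_2^2}{8\sigma^2}
&=\frac{1}{1-\lambda_t/4}
\exp\frac{\|\Pi_th_t\|_2^2}{32\sigma^2(1-\lambda_t/4)}\\
&\leq\exp\Bigl(\frac{\lambda_t}{3}+\frac{\|h_t\|_2^2}{24\sigma^2}\Bigr).
\end{align*}
By Markov's inequality for the corresponding supermartingale, except with
probability~$\eta$,
\[
\sum_{t~\mathrm{regular}}\Bigl(\frac{2c_t^Th_t+\lambda_t\|c_t\|_2^2}{8\sigma^2}
-\frac{\lambda_t}{3}-\frac{\|h_t\|_2^2}{24\sigma^2}\Bigr)\leq\ln\frac1\eta .
\]
On $\Ev$, we combine this with~(\ref{eqn:energy}) and~(\ref{eqn:count}) to get
$\sum_t\|h_t\|_2^2/\sigma^2\leq16p^2L+12\ln(1/\eta)$. Moreover
$\sum_t\|d_t\|_2^2/\sigma^2\leq144ND\mu^2\leq576D/C_0$. Hence
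\begin{equation}\label{eqn:shift}
\sum_t\frac{\|v_t\|_2^2}{\sigma^2}\leq
\frac{1152D}{C_0}+32p^2L+24\ln\frac1\eta .
\end{equation}

Let $g$ be the density of $\mathcal N(0,\sigma^2I)$ on $\R^D$, and put
\[
\omega_t=\frac{g(\tilde z_t)}{g(\xi_t')}
=\exp\Bigl(-\frac{v_t^T\xi_t'}{\sigma^2}-\frac{\|v_t\|_2^2}{2\sigma^2}\Bigr).
\]
The variable
$\exp\sum_t\bigl(v_t^T\xi_t'/\sigma^2-\|v_t\|_2^2/(2\sigma^2)\bigr)$ has mean
at most one. So, except with a further probability~$\eta$,
\begin{equation}\label{eqn:ratio}
-\sum_t\ln\omega_t\leq\sum_t\frac{\|v_t\|_2^2}{\sigma^2}+\ln\frac1\eta .
\end{equation}

\medskip\noindent\emph{Comparison with pure noise.}
Let $\tilde S_t=\sum_{r\leq t}\tilde z_ra_r^T$. Define
$\phi_t=\nu_{G_t}(A-\tilde S_t)$ if $G_t\succeq0$, and $\phi_t=0$ otherwise.
Then $\phi_0=\nu_G(A)$, and $\phi_{k-1}=1$ on the event
$\Ev\cap\{S\in A\}$. Since the covariances of independent Gaussians add, every
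fixed $a$ with $aa^T\preceq G_{t-1}$ satisfies
\begin{equation}\label{eqn:heat}
\int\nu_{G_{t-1}-aa^T}\bigl(A-\tilde S_{t-1}-za^T\bigr)\,g(z)\,dz=\phi_{t-1}.
\end{equation}
We condition on the first $t-1$ steps and distinguish two cases.
\begin{itemize}
\item \emph{Regular steps.} Condition also on $(\zeta_t,\zeta_t')$, which fixes
$a_t$ and~$v_t$. Since $\omega_tg(\xi_t)=g(\xi_t+v_t)$,
equation~(\ref{eqn:heat}) shows that $\omega_t\phi_t$ has mean $\phi_{t-1}$.

\item \emph{Exceptional steps.} Fix a value $a$ of $a_t$ that makes the step
exceptional. The example $z_t$ has a density on $\R^D$, which at $z$ is at most
\[
\frac{2\pi\sigma^2}{\gamma\mu}\,g\bigl((I-\Pi_t)z\bigr)
\leq\gamma^{-2}g\bigl((I-\Pi_t)z\bigr).
\]
On the event $a_t=a$, the vector $h_t$ is fixed, $\tilde z_t=z_t+h_t$, and
$\xi_t'=(I-\Pi_t)z_t$. By~(\ref{eqn:heat}), this event contributes at most
$\gamma^{-2}\phi_{t-1}$ to the mean of $\omega_t\phi_t$.
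\end{itemize}
Let $\kappa=N(2\Lambda+1)^p\gamma^{-2}\leq e^{3pL}$, and let $j_t$ count the
exceptional steps up to time~$t$. The two cases show that
$X_t=\kappa^{-j_t}\phi_t\prod_{r\leq t}\omega_r$ has conditional mean at most
$(1+1/N)X_{t-1}$. Thus $\Expect X_{k-1}\leq e\,\nu_G(A)$. On
$\Ev\cap\{S\in A\}$, outside the two events of probability~$\eta$, the bounds
(\ref{eqn:count}), (\ref{eqn:shift}) and~(\ref{eqn:ratio}) give
\[
-\ln X_{k-1}\leq12p^3L^2+32p^2L+\frac{1152D}{C_0}+25\ln\frac1\eta .
\]
Markov's inequality now yields~(\ref{eqn:claim}).

\medskip\noindent\emph{The probability of a bad step.}
There are at most $e^J$ triples $(k,m,G)$, where $J=B+3p^2L$. For each triple,
let $A_\theta$ be the set of matrices $S$ for which the predictor $F_k(m,S)$
would make step $k$ bad. By the assumption on $\theta$ and Fubini's theorem,
$\Expect_\theta\,\nu_G(A_\theta)\leq e^{-D/4}$. If step $k$ is bad, then
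$\Ev\cap\{S\in A_\theta\}$ occurs for $m=m_k$ and
$G=\sum_{t<k}a_{k,t}a_{k,t}^T$. We apply~(\ref{eqn:claim}) with
$\eta=e^{-J}/16$, average over~$\theta$, and sum over the triples. The
probability of a bad step is at most
\[
\frac18+16^{25}\exp\Bigl(26J+45p^3L^2+\frac{1152D}{C_0}-\frac D4\Bigr).
\]
Since $D\geq C_0(B+p^3L^2)$, this is at most $1/4$ when $C_0$ is large enough.
This proves Lemma~\ref{lem:hide}.

\medskip
Now take $D=n$, $\rho=1/2$, and $\theta$ uniform on the unit sphere. For a unit
vector~$v$, the standard bound on spherical caps gives
$\Pr(|\theta^Tv|>\sqrt3/2)\leq2e^{-3n/8}\leq e^{-n/4}$ when $n\geq6$. We apply
the lemma with $N=\lfloor1/(4C_0\gamma^2)\rfloor$ and $L=3\ln(\Lambda/\gamma)$,
and let the adversary stop before its first invalid example. This forces $N/2$
mistakes in expectation. If $N=0$, we use the fact that one mistake can always
be forced.

\begin{theorem}\label{thm:euclid}
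Let $K$ and $U$ be the Euclidean unit ball of $\R^n$, and let
$0<\gamma\leq1/2$. If $n\geq C(B+p^3\ln^2(\Lambda/\gamma))$, then the mistake
bound at margin $\gamma$ of every method of size $(p,\Lambda,B)$ is at least
$1/(C\gamma^2)$.
\end{theorem}

The perceptron has mistake bound $\lfloor1/\gamma^2\rfloor$ \cite{Nov62}, so
this is tight up to the constant.

\subsection{Analysis for the general case}

We use one published result. Consider a complete binary tree whose internal
nodes carry pairs $(x,s)\in K\times\R$ and whose leaves carry vectors $u\in U$.
The tree is \emph{$\beta$-shattered} if, at every node, $u^Tx\geq s+\beta/2$
for all leaves of the right subtree and $u^Tx\leq s-\beta/2$ for all leaves of
the left subtree. Let $\fat_\beta$ be the largest depth of such a tree. The
chaining and covering bounds of Rakhlin et al.\ \cite{RST15} state that, for
$0<\alpha\leq1$,
\begin{equation}\label{eqn:dudley}
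R_T\leq4\alpha T+12\sqrt T\int_\alpha^1\sqrt{\fat_\beta\,\ln(2eT/\beta)}\,d\beta .
\end{equation}

Fix a method of size $(p,\Lambda,B)$ with mistake bound $M$ at margin
$\gamma\leq1/121$. Put
\[
L=\ln(3M\Lambda/\gamma),\qquad D=\lceil C_0(B+p^3L^2)\rceil .
\]
Let $30\gamma\leq\beta\leq1$, and fix a $\beta$-shattered tree of depth
$H\geq1$. Our aim is to show that
\begin{equation}\label{eqn:depth}
H=O(DL)\Bigl(1+\frac{D^3M\gamma^2}{\beta^2}\Bigr).
\end{equation}

Every set $V$ of at least two leaves can be \emph{split}, meaning that some
node has at least $|V|/(2H)$ leaves of $V$ in each of its two subtrees. To see
this, descend from the root, always to the child with more leaves of~$V$. The
$H$ subtrees passed over contain all but one element of~$V$, so one of them
contains at least $|V|/(2H)$.

\medskip\noindent\emph{One mistake for each split.}
Choose $u_0\in U$ and $z_0\in K$ with $u_0^Tz_0=1$. For some $c\in[-1,1]$, the
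set $V$ of leaves $u$ with $c\leq u^Tz_0\leq c+\gamma$ has at least
$2^H\gamma/3$ elements. We use the separators $\hat u=(2u_0+u)/3\in U$ for
$u\in V$. Split $V$ at a node $(x,s)$, and note that $|s|\leq1$. Put
\[
q=\frac{2u_0^Tx+s}{2+c}\in[-3,3],\qquad z=\frac{x-qz_0}{4}\in K .
\]
Then $12\,\hat u^Tz=(u^Tx-s)-q(u^Tz_0-c)$. Since $\beta/2-3\gamma\geq12\gamma$,
we have $\hat u^Tz\geq\gamma$ on one side of the split and
$\hat u^Tz\leq-\gamma$ on the other. One of $z$ and $-z$ is a mistake. The
adversary presents it, keeps the corresponding side, and repeats while
$|V|\geq2$. It follows that
\[
H\leq\log_2(6/\gamma)+M\log_2(2H).
\]
Using $\log_2(2H)\leq2\sqrt H$, we get $\sqrt H\leq2M+\sqrt{\log_2(6/\gamma)}$,
and therefore
\begin{equation}\label{eqn:crude}
\ln(2H)=O(L),\qquad H=O(ML).
\end{equation}
Let $\rho=\beta/(8D^{3/2})$. If $\rho^2<4C_0\gamma^2$, then~(\ref{eqn:crude})
already implies~(\ref{eqn:depth}). So we assume $\rho^2\geq4C_0\gamma^2$.

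\medskip\noindent\emph{Many mistakes for each block of splits.}
Our second adversary keeps $D$ sets of leaves $V_1,\ldots,V_D$, each of which
initially contains all $2^H$ leaves. It maintains the invariant that every
average
\[
u=\frac1D\sum_{j=1}^Du_j,\qquad u_j\in V_j,
\]
has margin $\gamma$ on the examples presented so far. These averages belong to
$U$ by convexity. The \emph{rounded value} of a leaf $u_j$ at $x\in K$ is
$u_j^Tx$ rounded toward zero to a multiple of~$\gamma$. There are at most
$3/\gamma$ such values.

The adversary plays in blocks. It prepares a block as follows.
\begin{enumerate}
\item For $j=1,\ldots,D$ in turn, replace $V_j$ by a largest subset on which
the rounded values at $x_1,\ldots,x_{j-1}$ are constant. Split this subset into
$V_j^0$ and $V_j^1$, and let $x_j$ be the point at the splitting node.
\item Replace each $V_j^b$ by a largest subset on which the rounded values at
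$x_j,\ldots,x_D$ are constant too. Let $r_j^b\in[-1,1]^D$ list its rounded
values at $x_1,\ldots,x_D$.
\end{enumerate}
Each set shrinks by a factor of at most $Q=2H(3/\gamma)^D$, and the preparation
is possible whenever all $|V_j|\geq Q$. By~(\ref{eqn:crude}),
$\log_2Q=O(DL)$.

The vectors $r_j^0$ and $r_j^1$ agree in the coordinates before~$j$, and they
differ by at least $\beta-2\gamma\geq\beta/2$ in coordinate~$j$. For
$b\in\{0,1\}^D$, define the point
\[
\theta(b)=D^{-3/2}\sum_{j=1}^Dr_j^{b_j}
\]
of the Euclidean unit ball. If $b$ and $b'$ first differ at index~$j$, only the
$j$-th summand affects coordinate $j$ of $\theta(b)-\theta(b')$. So the $2^D$
points are at mutual distance at least $4\rho$. Those within distance $\rho$ of
a line through the origin have projections onto it that are $2\rho$ apart.
Hence there are at most $1+1/\rho\leq1/\gamma$ of them. Since
$2^{-D}/\gamma\leq e^{-D/4}$, the vector $\theta(b)$, for a fresh uniform~$b$,
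satisfies the assumption of Lemma~\ref{lem:hide}.

Let $X$ be the $n\times D$ matrix with columns $x_j/\sqrt D$. It maps the
Euclidean unit ball into~$K$. Condition on the earlier blocks, and give the
method examples of the form $z=X\bar z$. Then the predictors $X^Tw_k$, as
functions of the examples $\bar z$, form a method of size $(p,\Lambda,B)$
on~$\R^D$. Indeed, the scores are the same, and the contribution of the earlier
blocks to $S_k$ is a fixed function of $k$ and~$m_k$.

We apply Lemma~\ref{lem:hide} to this method with margin $2\gamma$ and
\[
N=\min\bigl\{3M,\ \lfloor\rho^2/(4C_0\gamma^2)\rfloor\bigr\}.
\]
The adversary ends the block after $N$ examples, or just before the first
invalid one. So the block contains at least $N/2$ mistakes in expectation. It
then sets $V_j=V_j^{b_j}$ for all~$j$. Every remaining average $u$ satisfies
$\|X^Tu-\theta(b)\|_2\leq\gamma$, and therefore
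$u^TX\bar z\geq2\gamma-\gamma$ on each example of the block. This maintains the
invariant.

The adversary can play $\lfloor H/\log_2Q\rfloor$ blocks. If this number is
positive, the mistake bound excludes $N=3M$. In all cases we obtain
\begin{equation}\label{eqn:blocks}
\Bigl\lfloor\frac{H}{\log_2Q}\Bigr\rfloor
\leq\frac{2M}{\lfloor\rho^2/(4C_0\gamma^2)\rfloor}
\leq\frac{16C_0M\gamma^2}{\rho^2},
\end{equation}
which proves~(\ref{eqn:depth}).

\medskip\noindent\emph{From trees to regret.}
Let $M'=M+1/(D^3\gamma^2)$. By~(\ref{eqn:depth}),
$\fat_\beta=O(D^4LM'\gamma^2/\beta^2)$ for $30\gamma\leq\beta\leq1$. With
$\alpha=30\gamma$, inequality~(\ref{eqn:dudley}) gives
\[
R_T\leq120\gamma T+O(\gamma)\sqrt{T\,D^4L^3M'\ln(T/\gamma)} .
\]
Take $T=\lceil C'D^6M'\rceil$ for a large constant~$C'$. We have
$L\leq\sqrt D$ and $\ln(T/\gamma)=O(\sqrt D\ln C')$. So the second term is
$O(\gamma T\sqrt{\ln C'/C'})$, which is at most $\gamma T$. Hence
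\[
T(121\gamma)=O(D^6M').
\]

It remains to compare $M'$ with~$M$. Call $(x_j,u_j)\in K\times U$
\emph{biorthogonal pairs} if $u_j^Tx_j=1$ and $u_i^Tx_j=0$ for $i\neq j$. By
Auerbach's lemma, the unit balls of a norm on $\R^n$ and of its dual contain
$n$ such pairs. Given $D$ pairs, the adversary can play one block with these
points $x_j$ and the separators $\frac1D\sum_jb_ju_j$. Here
$\theta(b)=D^{-3/2}b$, and we take $\rho=D^{-3/2}/4$. Either
$\rho^2<4C_0\gamma^2$, or $1\leq16C_0M\gamma^2/\rho^2$ as
in~(\ref{eqn:blocks}). In both cases $1/(D^3\gamma^2)=O(M)$, so $M'=O(M)$. This
last argument is needed only when $M<1/\gamma^2$, and then
$L\leq4\ln(\Lambda/\gamma)$.

We summarize the analysis in our main theorem.

\begin{theorem}\label{thm:main}
Let $K$ and $U$ be as in Section~\ref{sec:setting}, and let
$0<\gamma\leq1/121$. Suppose that a method of size $(p,\Lambda,B)$ has mistake
bound $M$ at margin~$\gamma$, and put $P=B+p^3\ln^2(3M\Lambda/\gamma)$. Then
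\[
T(121\gamma)\leq CP^6\bigl(M+1/\gamma^2\bigr).
\]
Suppose in addition that there are at least $C(B+p^3\ln^2(\Lambda/\gamma))$
biorthogonal pairs, as is the case in every normed space of at least that
dimension. Then
\[
M\geq\frac{T(121\gamma)}{CP^6}\qquad\mbox{and}\qquad
M\geq\frac{1}{CP^3\gamma^2}.
\]
\end{theorem}

Some assumption on the dimension is needed for the second part. In the
Euclidean plane, one can try $O(1/\gamma)$ equally spaced predictors in turn,
and this is a method of size $(1,1,0)$.

Theorems~\ref{thm:upper} and~\ref{thm:main} give the two-sided bound announced
in the introduction. They also show that the plain rule~(\ref{eqn:rda}) is
universal for the family~(\ref{eqn:family}).

\begin{corollary}\label{cor:universal}
Under the assumptions of the second part of Theorem~\ref{thm:main}, there is a
fixed convex regularizer for which the method~(\ref{eqn:rda}) makes at most
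\[
CP^6M+3\sum_k\max\Bigl\{0,\,1-\frac{u^Tz_k}{363\gamma}\Bigr\}
\]
mistakes on every sequence in $K$, separable or not, and for every $u\in U$.
The sum runs over its mistakes.
\end{corollary}

\section{Comparison with unrestricted methods}
\label{sec:compare}

We now compare these lower bounds with classical methods that remember all of
their mistakes.

\medskip\noindent\textbf{Low Dimension}

In any normed space, one can predict with the centroid of the set of
$u\in2U$ that classify all past mistakes correctly. Each mistake reduces the
volume of this set by a constant factor \cite{Gru60}, and the set always
contains a translate of $(\gamma/2)U$. So there are $O(n\ln(1/\gamma))$
mistakes.

In Euclidean space of dimension $\lceil C\ln^2(1/\gamma)\rceil$, this is
$O(\ln^3(1/\gamma))$. By Theorem~\ref{thm:euclid}, the method~(\ref{eqn:rda})
makes $\Omega(1/\gamma^2)$ mistakes there with every regularizer. When $K$ is
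the $\ell_1$ ball and $U$ is the $\ell_\infty$ ball, $R_T$ is of order
$\min\{T,\sqrt{nT}\}$. For small~$\gamma$, the best dual averaging method of
fixed size then makes $n/\gamma^2$ mistakes, up to logarithmic factors.

\medskip\noindent\textbf{Sparse Separators in High Dimension}

A gap remains in the setting that motivates $\ell_1$-regularization, where $K$
is the Euclidean ball and $U$ is the $\ell_1$ ball. The coordinate vectors are
biorthogonal pairs. So Theorem~\ref{thm:main} shows that no regularizer
improves on the perceptron's $1/\gamma^2$ by more than logarithmic factors.

An unrestricted method needs only about $1/\gamma$ mistakes, by a standard
rounding argument. Round each coordinate of the separator, independently and
without bias, to an adjacent multiple of $1/q$. The result has $\ell_1$ norm at
most~$2$ with probability at least $1/2$. By Hoeffding's inequality, it
misclassifies a given example with probability at most $e^{-2\gamma^2q^2}$.
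There are at most $(2n+1)^{2q}$ grid vectors of $\ell_1$ norm at most~$2$. For
$q=\lceil C\sqrt{\ln(n/\gamma)}/\gamma\rceil$, one of them is therefore correct
on any given $\lfloor2q\log_2(2n+1)\rfloor+1$ examples of the sequence. The
halving algorithm \cite{Lit88}, which takes a majority vote of the grid vectors
consistent with its past mistakes, cannot make that many mistakes. Its mistake
bound is $O(\gamma^{-1}\ln^{3/2}(n/\gamma))$.

\section{Conclusion and Discussions}

We have proved a converse to the reduction from mistake bounds to regret bounds
for methods that summarize their mistakes by weighted sums. In every normed
space of at least polylogarithmic dimension, the best mistake bound in this
family is the regret threshold, up to polylogarithmic factors and a constant
factor in the margin. A single convex regularizer attains it. In the worst
case, these methods gain almost nothing from the fact that every example, and
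not only the average one, has a large margin.

Our lower bound is tight up to a constant in the Euclidean case. We have not
optimized the logarithmic factors for general norms, and we do not know whether
they are needed. The bounds concern adversarial sequences, and they do not
imply lower bounds on the test error of the voted predictor for i.i.d.\ data.
They also do not cover methods that keep second-order statistics, normalize
each example by its norm, or truncate their stored vector after each update.
It would be interesting to know which quantity replaces the regret threshold
when second-order statistics are allowed.

\end{document}
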